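# WHEN DOES A PROBLEM INVOLVING SUPPORT FUNCTIONS HAVE AN EXACT DIFFERENTIABLE DUAL?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The duals of programs containing a support function $s(x|C)$ are called differentiable, although they retain the constraint $z\in C$. We determine all compact convex sets $C$ for which this constraint can be replaced, using bounded auxiliary variables, by finitely many $C^1$ constraints that satisfy the Mangasarian–Fromovitz condition and create no false Karush–Kuhn–Tucker points. This is possible if and only if the normal cones of $C$ are polyhedral, have boundedly many generators and vary continuously on each of finitely many locally closed pieces of the boundary. We prove the corresponding theorem for epigraphs of finite convex functions. For a locally Lipschitz function definable in an o-minimal structure, the condition is that it be Clarke regular with polytopes as subdifferentials. The results are applied to unified duality over cones and to semi-infinite programming.

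## 1. Introduction

A classical way to deal with a nondifferentiable program is to pass to a dual in which the nondifferentiable term no longer appears. Mond [2] did this for the square root of a quadratic form, and Schechter [14] for the support function $s(x|C)$ of a compact convex set. Suneja and Louhan [16] carried the method over to vector optimization over cones, with a single dual covering the Wolfe and Mond–Weir types. Their stated motivation is that such problems always have differentiable duals, which should be easier to solve and from which converse duality recovers a primal solution.

These duals contain the constraint $z\in C$, however, and $C$ may be no smoother than the term that was removed. In the special cases of [16], $C$ is a linear image of an ellipsoid or of an $L_p$ ball, and $z\in C$ becomes one differentiable inequality in auxiliary variables. We ask for which sets a replacement of this kind exists. Some requirements are needed, since every closed set is the zero set of a smooth function. We require the new constraints to satisfy the Mangasarian–Fromovitz constraint qualification (MFCQ), the auxiliary variables to stay locally bounded, and every Karush–Kuhn–Tucker (KKT) point to give a stationary point of the original problem. We call such a description an *exact lift*.

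Several related questions have been studied. Lasserre [9] showed that the KKT conditions remain sufficient when a convex set is given by nondegenerate nonconvex constraints. Shapiro [1] wrote extremal-value functions locally as maxima of finitely many smooth functions, under strong second-order conditions. Cederberg *et al.* [3] gave smooth epigraph formulations for a list of particular nonsmooth functions. Gouveia *et al.* [11] characterized lifts over a given convex cone, and Fawzi [7] and Saunderson [12] found obstructions to lifts over products of smooth cones. Closest to our question, Levin *et al.* [5] proved that a given parametrization by a manifold preserves stationarity precisely when its derivative maps onto the tangent cone. Exactness is their property "$1\Rightarrow1$", with inequality constraints allowed. Their reasoning shows readily that an exact lift forces polyhedral normal cones. To our knowledge, no general converse has been published.

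We prove such a converse. Theorem 3.10 characterizes all compact convex sets with an exact lift. Theorem 3.9 does the same for the epigraphs of finite convex functions and of definable locally Lipschitz functions. In particular, a semialgebraic convex function whose subdifferentials are polytopes can be written globally as $\min_y\max_i h_i(x,y)$, with finitely many $C^1$ functions $h_i$ and without false stationary points. No nondegeneracy is assumed, and the function need not be a finite maximum of $C^1$ functions even locally.

The difficulty lies in MFCQ. The pieces of the function may have infinitely many limiting gradients at a singular point, and they cannot be damped there by vanishing factors. We generate all of them from finitely many pieces by auxiliary variables whose effect fades at the singular set. The construction combines Whitney's covering [6, 8] with a truncated form of the Pasch–Hausdorff envelope [15].

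In Section 4 we obtain a differentiable form of the unified dual, and show that exactness is just what converse duality at KKT points requires. Section 5 treats special cases. These include a global finite reduction of definable semi-infinite programs with finitely many maximizing indices, and a convex set whose exact lifts cannot be convex.

## 2. Notations and definitions

Norms are Euclidean and balls are closed. If $B=B(c,r)$, then $aB=B(c,ar)$. The Jacobian of $h$ is $\nabla h$, and $s(x|C)=\max_{z\in C}x^Tz$. The regular normal cone $N(x|E)$ consists of the $\xi$ with $\xi^T(x'-x)\le o(\|x'-x\|)$ for $x'\in E$. For convex $E$ it is the usual normal cone.

Let $\varphi:\mathbb R^n\to\mathbb R$ be locally Lipschitz. Its Clarke subdifferential $\partial\varphi(x)$ is the convex hull of the limits of gradients at points tending to $x$. It is nonempty, compact and upper semicontinuous in $x$. It contains the set
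$$\hat\partial\varphi(x)=\{\xi:(\xi,-1)\in N((x,\varphi(x))\,|\operatorname{epi}\varphi)\}$$
of regular subgradients. We call $\varphi$ *regular* if $\hat\partial\varphi=\partial\varphi$ everywhere. If $\gamma\le\varphi$ is $C^1$ near $x$ and $\gamma(x)=\varphi(x)$, then $\nabla\gamma(x)\in\hat\partial\varphi(x)$. See [15] for these facts.

**Definition 2.1.** A *lift* of a closed set $E\subseteq\mathbb R^n$ consists of a set
$$S=\{v\in\mathbb R^d:h(v)\le0,\ e(v)=0\}$$
and a map $\pi:\mathbb R^d\to\mathbb R^n$, where $h,e,\pi$ are $C^1$ with finitely many components, such that:

(i) $\pi(S)=E$, and the restriction of $\pi$ to $S$ is proper;

(ii) MFCQ holds at each $v\in S$, that is, $\nabla h(v)^T\alpha+\nabla e(v)^T\beta=0$, $\alpha\ge0$ and $\alpha^Th(v)=0$ imply $(\alpha,\beta)=0$.

**Definition 2.2.** For $v\in S$ put
$$M(v)=\{\xi:\nabla\pi(v)^T\xi=\nabla h(v)^T\alpha+\nabla e(v)^T\beta\ \text{ for some }\beta\text{ and }\alpha\ge0\text{ with }\alpha^Th(v)=0\}.$$
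The lift is *exact* if $M(v)\subseteq N(\pi(v)|E)$ for all $v\in S$.

**Remark 2.3.** The reverse inclusion always holds. Indeed, $\xi\in N(\pi(v)|E)$ gives $\nabla\pi(v)^T\xi\in N(v|S)$, and MFCQ supplies multipliers [15, Theorem 6.14]. Thus exactness means that, for every $C^1$ function $F$, a point $v$ is a KKT point of $F\circ\pi$ on $S$ if and only if $\pi(v)$ is stationary for $F$ on $E$.

**Definition 2.4.** A *chain* in a closed set $W$ is a finite sequence of closed sets $\emptyset=W_0\subseteq\dots\subseteq W_L=W$. Its *layers* are $X_i=W_i\setminus W_{i-1}$. A set-valued map $P$ on $W$ is *piecewise polytopal* if its values are nonempty polytopes with a bounded number of vertices, and its restriction to each layer of some chain is continuous in the Hausdorff metric.

**Remark 2.5.** Given finitely many locally closed subsets of $W$, there is a chain such that each of them is a union of layers. To see this, write them as differences of closed sets $F_l$, group the points $x$ according to $\{l:x\in F_l\}$, and list the groups in order of decreasing cardinality of this set.

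For a compact convex set $C$ with $0\in\operatorname{int}C$, put
$$P_C(z)=\{x\in N(z|C):x^Tz=1\},\qquad z\in\operatorname{bd}C.$$
These bases of the normal cones are the proper exposed faces of $\{x:s(x|C)\le1\}$.

**Remark 2.6.** The assumption $0\in\operatorname{int}C$ loses no generality. Translate a relative interior point to the origin and work in the span of $C$. An exact lift in the span is exact in $\mathbb R^n$. Conversely, an exact lift in $\mathbb R^n$ gives one in the span by orthogonal projection.

*Definable* means definable in a fixed o-minimal expansion of the real field. Semialgebraic sets and functions are the basic examples. We use three facts from [13]:

- A definable family of finite sets has bounded cardinalities.
- A definable map on a nonempty closed set is continuous outside a closed definable subset of smaller dimension.
- A nonempty definable set $X$ satisfies $\dim(\operatorname{cl}X\setminus X)<\dim X$.

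We also use the theorem of Bolte *et al.* [10] that a definable locally Lipschitz function is semismooth: for each fixed $x'$,
$$\varphi(x)-\varphi(x')-\xi^T(x-x')=o(\|x-x'\|)\quad\text{as }x\to x',\ \xi\in\partial\varphi(x).\tag{2.1}$$

Finally, we recall two results of Whitney [8], [6, Chapter VI].

*Covering.* If $W$ is closed and nonempty, then $\mathbb R^n\setminus W$ is covered by a family $\mathcal B(W)$ of balls $B(c,r)$ with $r=\operatorname{dist}(c,W)/10>0$, such that the balls $4B$ are locally finite in $\mathbb R^n\setminus W$. The family splits into at most $c_n$ classes, in each of which the balls $4B$ are disjoint. Here $c_n$ depends only on $n$.

*Extension.* Let $X$ be relatively closed in an open set $U$, and let $\nu:X\to\mathbb R^n$ be continuous. Suppose that $\varphi(x'')-\varphi(x')-\nu(x')^T(x''-x')=o(\|x''-x'\|)$ whenever $x',x''\in X$ tend to a common point of $X$. Then some $G\in C^1(U)$ has $G=\varphi$ and $\nabla G=\nu$ on $X$.

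## 3. Conditions for an exact lift

We begin with the *necessary conditions*.

**Theorem 3.1.** *(i) If $\varphi:\mathbb R^n\to\mathbb R$ is locally Lipschitz and $\operatorname{epi}\varphi$ has an exact lift, then $\varphi$ is regular and $\partial\varphi$ is piecewise polytopal.*

*(ii) If a compact convex set $C$ with $0\in\operatorname{int}C$ has an exact lift, then $P_C$ is piecewise polytopal.*

*Proof.* Let $E$ be $\operatorname{epi}\varphi$ or $C$. Suppose that $x_l\to x$ in $E$ and $\xi_l\to\xi$, where $\xi_l\in N(x_l|E)$. By properness we may pass to a subsequence and write $x_l=\pi(v_l)$ with $v_l\to v\in S$. The multipliers expressing $\xi_l\in M(v_l)$ are bounded, since otherwise normalizing them would contradict MFCQ at $v$. Hence $\xi\in M(v)=N(x|E)$. In case (i), every limit of gradients therefore belongs to the convex set $\hat\partial\varphi$, and $\varphi$ is regular.

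For $x\in\operatorname{bd}E$, put $\chi(x)=(0,-1)$ in case (i) and $\chi(x)=x$ in case (ii). Let
$$P(x)=\{\xi\in N(x|E):\xi^T\chi(x)=1\}.$$
This nonempty compact set is a copy of the subdifferential in case (i) and equals $P_C(x)$ in case (ii). Let $Z=S\cap\pi^{-1}(\operatorname{bd}E)$. For $v\in Z$ consider the linear equations
$$\nabla\pi(v)^T\xi=\nabla h(v)^T\alpha+\nabla e(v)^T\beta,\qquad\xi^T\chi(\pi(v))=1.\tag{3.1}$$
Their solutions with $\alpha\ge0$ and $\alpha^Th(v)=0$ form a polyhedron projecting onto $P(\pi(v))$. It is bounded, by compactness of $P(\pi(v))$ and MFCQ.

For an index set $I$, let $Z_I$ consist of the $v\in Z$ with the following properties: $h_i(v)=0$ for $i\in I$; the equations (3.1) together with $\alpha_i=0$ for $i\notin I$ have exactly one solution; and that solution has $\alpha\ge0$. On the open subset of $Z$ where the matrix of this system is injective, its least squares solution is continuous. Hence $Z_I$ is locally closed, and the $\xi$-component $\xi_I(v)$ of the solution is continuous on $Z_I$. Every vertex of the polyhedron arises in this way, with $I$ the support of $\alpha$. Thus
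$$P(\pi(v))=\operatorname{conv}\{\xi_I(v):v\in Z_I\}.$$
This bounds the number of vertices. By Remark 2.5, $P\circ\pi$ is continuous on the layers of a chain $(Z^i)$ in $Z$.

By properness, the sets $W_i=\pi(Z^i)$ form a chain in $\operatorname{bd}E$. Let $x_l\to x$ within $W_i\setminus W_{i-1}$, and choose preimages $v_l\in Z^i$. Every subsequence has a further subsequence converging to a preimage $v\in Z^i$ of $x$. None of these preimages lies in $Z^{i-1}$. Therefore $P(x_l)\to P(x)$. $\square$

For the *sufficient conditions*, we first isolate what the convex and definable cases have in common.

**Definition 3.2.** Let $\varphi$ be locally Lipschitz and regular. A chain in $\mathbb R^n$ is *adapted* to $\varphi$ if, for some integer $N$, each layer $X$ has the following two properties.

(i) There are continuous maps $\nu_1,\dots,\nu_N$ on $X$ with $\partial\varphi=\operatorname{conv}\{\nu_1,\dots,\nu_N\}$ on $X$.

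(ii) For each $\bar x\in X$ and $\varepsilon>0$, all $x'\in X$ and $x\in\mathbb R^n$ sufficiently near $\bar x$ satisfy
$$\varphi(x)\ge\varphi(x')+\nu_j(x')^T(x-x')-\varepsilon\|x-x'\|\quad\text{for all }j,\tag{3.2}$$
$$\varphi(x')\ge\varphi(x)+\xi^T(x'-x)-\varepsilon\|x-x'\|\quad\text{for all }\xi\in\partial\varphi(x).\tag{3.3}$$

**Lemma 3.3.** *A function $\varphi:\mathbb R^n\to\mathbb R$ has an adapted chain in each of the following cases.*

*(a) $\varphi$ is convex and $\partial\varphi$ is piecewise polytopal.*

*(b) $\varphi$ is definable, locally Lipschitz and regular, and each $\partial\varphi(x)$ is a polytope. In this case one can take $L\le n+1$, with $N$ the largest number of vertices.*

*Proof.* (a) Inequalities (3.2) and (3.3) hold by convexity, so we only have to label the vertices continuously. Let $N$ bound their number. Within a layer, each vertex of $\partial\varphi(\bar x)$ is a limit of vertices of $\partial\varphi(x)$ as $x\to\bar x$, as is seen by maximizing a linear form that exposes it. The number of vertices is therefore lower semicontinuous. The subsets on which it is constant are locally closed, and on them the vertex set is continuous.

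Among the linear forms $\xi\mapsto\sum_l t^{l-1}\xi_l$, $t=1,\dots,nN^2$, at least one is injective on any given set of at most $N$ points. Injectivity of a fixed form on the vertex set is a relatively open condition. By Remark 2.5 we can refine the chain so that one form serves on each layer. List the vertices in the order given by this form, repeating the last if necessary.

(b) The number of vertices has a finite maximum $N$. Listing them lexicographically, with repetition of the last, gives definable maps $\nu_j$. Let $W$ be nonempty, closed and definable. It suffices to find a closed definable $W'\subseteq W$ of smaller dimension such that $W\setminus W'$ has properties (i) and (ii). We then iterate, starting from $\mathbb R^n$.

Remove a closed definable subset of smaller dimension so that the $\nu_j$ are continuous on the remaining set $X$. Let $X_{\varepsilon,l}$ consist of the $x'\in X$ for which (3.2) and (3.3) hold whenever $\|x-x'\|<1/l$. These sets are closed in $X$. For fixed $\varepsilon$ they cover $X$, by regularity and (2.1). Since $X$ is locally compact, Baire's theorem shows that the union of their relative interiors is open and dense.

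Intersecting these unions over $\varepsilon=1,1/2,\dots$, we find that the set $X^*$ of points $\bar x$ at which (ii) holds is dense in $X$. It is also definable. Hence the closure of $X\setminus X^*$ has dimension smaller than $\dim W$, and we remove it as well. $\square$

From now until Theorem 3.8 we fix $\varphi$ and an adapted chain with nonempty layers. We write $\nu_{i,j}$ for the maps on $X_i$.

**Lemma 3.4.** *There are $C^1$ functions $\gamma_{i,j}\le\varphi$ on $\mathbb R^n\setminus W_{i-1}$ with $\gamma_{i,j}=\varphi$ and $\nabla\gamma_{i,j}=\nu_{i,j}$ on $X_i$.*

*Proof.* Apply (3.2) to two points of $X_i$ in both orders, and use the continuity of $\nu_{i,j}$. This gives the hypothesis of Whitney's theorem on $U=\mathbb R^n\setminus W_{i-1}$. Let $G$ be the resulting extension.

For $B=B(c,r)\in\mathcal B(W_i)$ put $m_B=\max_B(G-\varphi)_+$. Choose a smooth $\theta_B$ with values in $[0,1]$, equal to $1$ on $B$, supported in $2B$, and with gradient $O(1/r)$. If $c$ tends to a point of $X_i$, then (3.2) at a point of $W_i$ nearest to $c$ gives $m_B=o(r)$. Hence $\sum_Bm_B\theta_B$ is $C^1$ on $U$ and vanishes, with its gradient, on $X_i$. Subtract it from $G$. $\square$

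The gradient of $\gamma_{i,j}$ need not have a limit at $W_{i-1}$. We shall reproduce these functions by globally defined objects.

**Definition 3.5.** A *model* $A$ consists of a product $Y$ of finitely many unit balls and finitely many $C^1$ functions $h_l(x,y)$, called its *pieces*. The variable $y$ may be absent. Put $H=\max_lh_l$. Let $\Gamma_A(x)$ be the set of pairs
$$\Big(H(x,y),\ \sum_l\alpha_l\nabla_xh_l(x,y)\Big),$$
where $y\in Y$, the $\alpha_l$ are convex weights on the pieces attaining the maximum, and $-\sum_l\alpha_l\nabla_yh_l(x,y)\in N(y|Y)$.

The model is *admissible* if, for every $x$ and $(t,\xi)\in\Gamma_A(x)$, we have $t\le\varphi(x)$, and $\xi\in\partial\varphi(x)$ whenever $t=\varphi(x)$. It *coincides* with a $C^1$ function $\gamma$ on a set if $\Gamma_A(x)=\{(\gamma(x),\nabla\gamma(x))\}$ there.

A minimizer of $H(x,\cdot)$ on $Y$ always yields an element of $\Gamma_A(x)$. Thus, if $A$ coincides with $\gamma$ at $x$, then $\min_YH(x,\cdot)=\gamma(x)$.

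**Remark 3.6.** Take finitely many models $A_a$, with separate auxiliary variables $y_a$ and maxima $H_a$. Take also $C^1$ functions $R_a(x,y)$, where a new variable $y$ ranges over $B(0,1)\subseteq\mathbb R^n$. The *combination* has as pieces all sums of $R_a$ and a piece of $A_a$.

Let $(t,\xi)$ belong to its set $\Gamma(x)$, and let $\mu_a$ be the total weight on the pieces coming from $A_a$. Then
$$t\ge H_a(x,y_a)+R_a(x,y)\ \text{ for all }a,\qquad-\sum_a\mu_a\nabla_yR_a(x,y)\in N(y|B(0,1)).\tag{3.4}$$
Normalizing the weights in each group with $\mu_a>0$ gives $(t_a,\xi_a)\in\Gamma_{A_a}(x)$ such that
$$t=t_a+R_a(x,y),\qquad\xi=\sum_{\mu_a>0}\mu_a\big(\xi_a+\nabla_xR_a(x,y)\big).\tag{3.5}$$

The next lemma is the main step.

**Lemma 3.7.** *Fix $i$. Let $\mathcal A$ be a finite family of admissible models such that, for each $\bar x\in X_i$ and each $j$, some member coincides with $\gamma_{i,j}$ near $\bar x$. Then there is an open set $O_i\supseteq X_i$ with the following property.*

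*Let $T$ be relatively closed in $\mathbb R^n\setminus W_i$. Let $\gamma\le\varphi$ be $C^1$ on a neighborhood of $T$, with $\gamma=\varphi$ on $T$. Then there are at most $c_n|\mathcal A|^N$ admissible models such that, near each point of $T\cap O_i$, one of them coincides with $\gamma$.*

*Proof.* Write $\gamma_j=\gamma_{i,j}$.

**Step 1: good balls.** For $B=B(c,r)\in\mathcal B(W_i)$ choose a point $x_B\in W_i$ nearest to $c$. If $x_B\in X_i$, put
$$p_j=\nu_{i,j}(x_B),\qquad\ell_j(x)=\varphi(x_B)+p_j^T(x-x_B),\qquad\Lambda=\max\{1,\|p_1\|,\dots,\|p_N\|\}.$$
Call $B$ *$\varepsilon$-good* if $x_B\in X_i$ and the following two conditions hold.

(G1) For each $j$, some $A_j\in\mathcal A$ coincides with $\gamma_j$ on $4B$. Moreover $|\gamma_j-\ell_j|\le\varepsilon r$ and $\|\nabla\gamma_j-p_j\|\le\varepsilon$ on $4B$.

(G2) For $x\in4B$ and $\xi\in\partial\varphi(x)$, there are convex weights $\lambda_j$ with
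$$\Big\|\xi-\sum_j\lambda_jp_j\Big\|\le\varepsilon,\qquad\varphi(x)-\sum_j\lambda_j\ell_j(x)\le\varepsilon r.$$

Put $\varepsilon_B=r+\inf\{\varepsilon:B\text{ is }\varepsilon\text{-good}\}$. We claim that $\varepsilon_B\to0$ as $c\to\bar x\in X_i$. Indeed, $x_B\to\bar x$, so eventually $x_B\in X_i$, and $4B\subseteq B(x_B,14r)$. Condition (G1) follows from the hypothesis and the continuity of $\nabla\gamma_j$. The first inequality in (G2) follows from upper semicontinuity of $\partial\varphi$ and continuity of the $\nu_{i,j}$. The second then follows from (3.3) with $x'=x_B$.

Call $B$ *good* if $\varepsilon_B<\min\{1,\operatorname{dist}(c,W_{i-1})\}$, where the distance to $\emptyset$ is infinite. By the claim, there is an open set $O_i\supseteq X_i$ such that every ball of $\mathcal B(W_i)$ meeting $O_i$ is good. Moreover,
$$\text{if the centers of good balls tend to a point of }W_i,\text{ then }\varepsilon_B\to0,\ r\to0\text{ and }\Lambda\text{ stays bounded.}\tag{3.6}$$
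At points of $W_{i-1}$ this follows from the definition of a good ball.

**Step 2: smoothing on one ball.** Fix a good ball $B$ meeting $T$, and write $\varepsilon=\varepsilon_B$. We construct a $C^1$ function $G$, equal to $\gamma$ near the compact set $T\cap B$, such that for each $z\in3B$ there are convex weights $\lambda_j$ with
$$\varphi(z)-\varepsilon r\le G(z)\le\varphi(z),\quad\Big\|\nabla G(z)-\sum_j\lambda_jp_j\Big\|\le2\varepsilon,\quad G(z)-\sum_j\lambda_j\ell_j(z)\le2\varepsilon r.\tag{3.7}$$

Let $0<\delta<r$. Choose a compact neighborhood $V$ of $T\cap B$ in the domain of $\gamma$, such that every $x\in V$ is within $\delta$ of some $x'\in T\cap B$ with $\|\nabla\gamma(x)-\nabla\gamma(x')\|\le\delta$. Choose a smooth $\omega\ge0$ that vanishes near $T\cap B$, is positive on $\operatorname{bd}V$ and has $\|\nabla\omega\|\le\delta$. Take $0<\kappa\le\delta$ with $\omega\ge6\kappa$ on $\operatorname{bd}V$. Mollifying $\varphi$ with a sufficiently small radius, at most $\delta$, and subtracting a constant gives a smooth $\psi$ with $\varphi-3\kappa\le\psi\le\varphi-2\kappa$ on $3B$.

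Define
$$\max\nolimits_\kappa(s,t)=\max(s,t)+\frac{(\kappa-|s-t|)_+^2}{4\kappa}.$$
This function is $C^1$, and its partial derivatives are nonnegative with sum $1$. Put $G=\max_\kappa(\gamma-\omega,\psi)$ on $V$ and $G=\psi$ elsewhere. Then $G=\psi$ near $\operatorname{bd}V$, $G=\gamma$ near $T\cap B$, and $\varphi-3\delta\le G\le\varphi$ on $3B$.

Since $\nabla\gamma\in\partial\varphi$ on $T$, the vector $\nabla G(z)$ is within $2\delta$ of a convex combination of subgradients of $\varphi$ at points of $B(z,\delta)$. Average the weights that (G2) assigns to these subgradients. For small $\delta$ this proves (3.7), because $\varphi$ and the $\ell_j$ are Lipschitz on $4B$.

**Step 3: the correction terms.** Put
$$\eta=3\Lambda\sqrt\varepsilon,\qquad\tau=9\sqrt n\,\eta r,\qquad J(z)=\{j:G(z)-\ell_j(z)\le8\sqrt\varepsilon\,r\}.$$
By (G1), (3.7) and $\gamma_j\le\varphi$, we have $G-\ell_j\ge-2\varepsilon r$ on $3B$. The last inequality in (3.7) therefore shows that the weights outside $J(z)$ add up to at most $\sqrt\varepsilon/2$. Thus $J(z)$ is nonempty and
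$$\operatorname{dist}\big(\nabla G(z),\operatorname{conv}\{p_j:j\in J(z)\}\big)\le2\varepsilon+\Lambda\sqrt\varepsilon\le\eta.\tag{3.8}$$

Let $a=(j,b)$, where $1\le j\le N$ and $b$ is one of the $2n$ signed coordinate vectors. Put
$$\ell_a(x)=\ell_j(x)+2\sqrt n\,\eta\,b^T(x-c),\qquad p_a=\nabla\ell_a,\qquad\Delta_a=G-\ell_a.$$
On $3B$ we have
$$|\ell_a-\gamma_j|\le\tau,\quad\|p_a-\nabla\gamma_j\|\le\tau/r,\quad\Delta_a\ge-\tau,\quad\text{and}\quad\Delta_a(z)\le\tau\ \text{ if }j\in J(z).\tag{3.9}$$
Let $\sigma(s)=s$ for $s\le\tau$ and $\sigma(s)=2\tau-\tau^2/s$ for $s\ge\tau$. Then $\sigma$ is $C^1$, $0<\sigma'\le1$, $\sigma<2\tau$, and $\sigma(s)<s$ for $s>\tau$.

Choose smooth functions $\theta_0,\theta_1$ with values in $[0,1]$ and gradients $O(1/r)$. The first equals $1$ near $B$ and is supported in $\operatorname{int}2B$. The second equals $1$ on $2B$ and is supported in $\operatorname{int}3B$. With $m=4\tau(1-\theta_0)$, define for $\|y\|<3/2$
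$$R^B_a(x,y)=\theta_1(x)\Big[\ell_a(x)-\gamma_j(x)+\sigma\big(\Delta_a(c+2ry)\big)-m(x)\Big].$$
By (3.7) and (3.9), with constants depending only on $n$,
$$|R_a^B|=O(\eta r),\qquad\|\nabla_xR_a^B\|=O(\eta),\qquad\|\nabla_yR_a^B\|=O(\Lambda r).\tag{3.10}$$

Divide the good balls meeting $T$ into at most $c_n|\mathcal A|^N$ classes. Within each class the balls $4B$ are to be disjoint and the models $A_1,\dots,A_N$ in (G1) the same. For one class put $R_a=\sum_BR_a^B$, using the *same* variable $y$ for all its balls. The sum is locally finite away from $W_i$. By (3.6) and (3.10), as $x$ approaches a point of $W_i$ we have $R_a=o(\operatorname{dist}(x,W_i))$ and $\nabla R_a\to0$, uniformly in $y$. Hence $R_a$ is $C^1$, and vanishes with its gradient for $x\in W_i$. A cutoff in $y$ extends it to all $y$ without changing it near the unit ball.

Let $A$ be the combination of Remark 3.6, formed from these $R_a$ and a copy of $A_j$ for each $a=(j,b)$. It remains to examine its pairs $(t,\xi)\in\Gamma_A(x)$.

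**Step 4: the case $x\in\operatorname{int}2B$ for a ball of the class.** Put $z=c+2ry$ and $t'=t+m(x)-G(z)$. Each $A_j$ coincides with $\gamma_j$ at $x$. Therefore (3.4) and (3.5) give
$$t'\ge p_a^T(x-z)-\big[\Delta_a(z)-\sigma(\Delta_a(z))\big]\quad\text{for all }a,\ \text{with equality if }\mu_a>0.\tag{3.11}$$
Since $(x-c)/(2r)$ lies in the unit ball, the normal cone condition in (3.4) gives
$$\sum_a\mu_a\,\sigma'(\Delta_a(z))\,\big(\nabla G(z)-p_a\big)^T(x-z)\ge0.$$
As $\sigma'>0$, some $a$ with $\mu_a>0$ satisfies $p_a^T(x-z)\le\nabla G(z)^T(x-z)$. The bracket in (3.11) is nonnegative, so
$$t'\le\nabla G(z)^T(x-z).$$
On the other hand, the bracket vanishes when $j\in J(z)$. Maximizing over these $j$ and over $b$, and using (3.8), we get
$$t'\ge\nabla G(z)^T(x-z)-\eta\|x-z\|+2\eta\|x-z\|.$$
It follows that $z=x$ and $t'=0$.

Now (3.11) forces $\Delta_a(x)\le\tau$, and hence $\sigma'(\Delta_a(x))=1$, whenever $\mu_a>0$. Since $y$ is an interior point, (3.4) becomes $\sum_a\mu_ap_a=\nabla G(x)$. By (3.5),
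$$(t,\xi)=\big((G-m)(x),\ \nabla(G-m)(x)\big).$$
Thus $A$ coincides on $\operatorname{int}2B$ with the $C^1$ function $G-m\le\varphi$. It therefore satisfies the admissibility conditions there, and it coincides with $\gamma$ near $T\cap B$.

**Step 5: all other $x$.** On $3B\setminus\operatorname{int}2B$, the bracket defining $R_a^B$ is at most $\tau+2\tau-4\tau<0$. Consequently $R_a(x,y)\le0$ at every remaining $x$. Equality implies $\nabla_xR_a(x,y)=0$, because the nonnegative function $\theta_1$ has zero gradient at its zeros.

By (3.5) and the admissibility of the $A_j$, we obtain $t\le\varphi(x)$. If equality holds, then $t_a=\varphi(x)$ and $R_a(x,y)=0$ for all $a$ with $\mu_a>0$. In that case $\xi=\sum_a\mu_a\xi_a\in\partial\varphi(x)$.

Hence $A$ is admissible. The good balls cover $T\cap O_i$, so one model for each class proves the lemma. $\square$

**Theorem 3.8.** *Let $\varphi$ be locally Lipschitz and regular, with an adapted chain. There is a model $A$ such that, for all $x$,*
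$$\varphi(x)=\min_{y\in Y}\max_lh_l(x,y),\qquad\Gamma_A(x)\subseteq\{\varphi(x)\}\times\partial\varphi(x).\tag{3.12}$$
*Consequently $\operatorname{epi}\varphi$ has an exact lift. So does $\{\varphi\le t_0\}$, provided that $0\notin\partial\varphi(x)$ whenever $\varphi(x)=t_0$. These lifts use only inequalities and a coordinate projection. Their numbers of variables and constraints are bounded in terms of $n$, $N$ and $L$.*

*Proof.* We construct, by induction on $i$, families $\mathcal A_i$ satisfying the hypothesis of Lemma 3.7. Suppose that $\mathcal A_l$ and $O_l$ have been constructed for $1\le l<i$. Fix $\gamma=\gamma_{i,j}$ and put
$$T_l=X_i\setminus(O_{l+1}\cup\dots\cup O_{i-1}),\qquad0\le l<i.$$
The open sets removed contain the layers $X_{l+1},\dots,X_{i-1}$. Hence $T_l$ is relatively closed in $\mathbb R^n\setminus W_l$. A point of $X_i$ lies either in $T_0$, or in $T_l\cap O_l$ for the largest $l<i$ such that $O_l$ contains it.

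For $l\ge1$, Lemma 3.7 supplies the models needed on $T_l\cap O_l$. The set $T_0$ is closed in $\mathbb R^n$. Choose a smooth $\psi<\varphi$ and a smooth $\theta$ with values in $[0,1]$, equal to $1$ near $T_0$ and supported in $\mathbb R^n\setminus W_{i-1}$. The single piece $\theta\gamma+(1-\theta)\psi\le\varphi$ is an admissible model coinciding with $\gamma$ near $T_0$. Collecting these models for all $j$ gives $\mathcal A_i$.

Let $A$ be the combination of all members of all the $\mathcal A_i$, with $R_a=0$. It is admissible by (3.5). At each $x$, one of its constituents has minimum value $\varphi(x)$, so $H(x,y)\ge\varphi(x)$ for all $y\in Y$. This proves (3.12). The bound on the size follows by induction from the count in Lemma 3.7, since each new model there uses $2nN$ earlier models and $n$ new variables.

For the epigraph, take the constraints $h_l(x,y)\le t$, together with $\|y_a\|^2\le1$ for each factor of $Y$, and put $\pi(x,t,y)=(x,t)$. This map is proper on the feasible set, with image $\operatorname{epi}\varphi$. In a vanishing nonnegative combination of active gradients, the $t$-component forces the multipliers of the $h_l$ to vanish. The remaining multipliers then vanish too. Thus MFCQ holds.

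Let $(\xi,-s)\in M(x,t,y)$. Then $s$ is the sum of the multipliers of the $h_l$. If $s=0$, then $\xi=0$. Otherwise $(t,\xi/s)\in\Gamma_A(x)$, so $t=\varphi(x)$ and $\xi/s\in\hat\partial\varphi(x)$. In both cases $(\xi,-s)$ is a regular normal, and the lift is exact.

For the sublevel set, fix $t=t_0$. A failure of MFCQ would give $(t_0,0)\in\Gamma_A(x)$, which is excluded by (3.12) and the hypothesis. A nonzero element of $M(x,y)$ is a positive multiple of some $\xi\in\hat\partial\varphi(x)$ with $\varphi(x)=t_0$. It is therefore a regular normal to $\{\varphi\le t_0\}$. $\square$

We can now state the main results.

**Theorem 3.9.** *(i) The epigraph of a convex function $\varphi:\mathbb R^n\to\mathbb R$ has an exact lift if and only if $\partial\varphi$ is piecewise polytopal.*

*(ii) The epigraph of a definable locally Lipschitz function $\varphi:\mathbb R^n\to\mathbb R$ has an exact lift if and only if $\varphi$ is regular and each $\partial\varphi(x)$ is a polytope. The numbers of variables and constraints can then be bounded in terms of $n$ and the largest number of vertices alone.*

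*In either case, when the condition holds, $\varphi$ has a representation (3.12).*

*Proof.* Combine Theorem 3.1, Lemma 3.3 and Theorem 3.8. $\square$

**Theorem 3.10.** *A compact convex set $C$ with $0\in\operatorname{int}C$ has an exact lift if and only if $P_C$ is piecewise polytopal. A nonempty definable compact convex set has an exact lift if and only if all its normal cones are polyhedral.*

*Proof.* By Remark 2.6 we may assume $0\in\operatorname{int}C$ throughout. Necessity is Theorem 3.1. For sufficiency let $\rho$ be the gauge of $C$ and put $\varphi=\rho^2$. This function is convex, and it is definable if $C$ is. We have $\partial\varphi(0)=\{0\}$ and
$$\partial\varphi(x)=2\rho(x)\,P_C\big(x/\rho(x)\big)\qquad(x\ne0).$$
If $P_C$ is piecewise polytopal, so is $\partial\varphi$: use $\{0\}$ followed by the cones over the members of the chain in $\operatorname{bd}C$. If $C$ is definable with polyhedral normal cones, then each $\partial\varphi(x)$ is a polytope. In either case Lemma 3.3 applies, and Theorem 3.8 gives an exact lift of $C=\{\varphi\le1\}$. $\square$

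Two examples show that neither the auxiliary variables nor the continuity condition can be omitted.

**Example 3.11.** The function
$$\varphi(x_1,x_2)=\max_{|s|\le1}\Big[sx_1+\tfrac12(1-s^2)x_2^2\Big]$$
is convex and semialgebraic. It is differentiable away from the origin, and $\partial\varphi(0)=[-1,1]\times\{0\}$. Hence it has a representation (3.12). For $|s|\le1$ and $x_2\neq0$, its gradient at $(sx_2^2,x_2)$ is $(s,(1-s^2)x_2)$. So it has infinitely many limiting gradients at the origin, and it is not a maximum of finitely many $C^1$ functions near that point.

**Example 3.12.** The epigraph of a convex $\varphi:\mathbb R\to\mathbb R$ has an exact lift if and only if its kinks form a finite union of discrete sets. Indeed, the jumps of $\varphi'$ are locally summable, so a kink is isolated in any layer on which $\partial\varphi$ is continuous. Conversely, discrete sets are locally closed, $\partial\varphi$ is continuous on the complement of the kinks, and Remark 2.5 applies. If $(r_l)$ enumerates the rationals in $[0,1]$, the epigraph of $\sum_l2^{-l}|x-r_l|$ therefore has no exact lift, although every subdifferential is a point or a segment.

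## 4. Differentiable unified duality

Let $K\subseteq\mathbb R^m$ and $Q\subseteq\mathbb R^p$ be closed convex pointed cones with nonempty interiors and dual cones $K^+$, $Q^+$. Fix $k\in\operatorname{int}K$, $q\in Q$, nonempty compact convex sets $C,D\subseteq\mathbb R^n$, and $C^2$ maps $f:\mathbb R^n\to\mathbb R^m$, $g:\mathbb R^n\to\mathbb R^p$. The problem of [16] is

**(NVP)** $K$-Minimize $f(x)+s(x|C)k$ subject to $-g(x)-s(x|D)q\in Q$.

For $\delta\in\{0,1\}$, its unified dual is

**(UD)** $K$-Maximize $f(u)+(u^Tz)k+\delta\,\mu^T[g(u)+(u^Tw)q]\,k$ subject to
$$\nabla(\lambda^Tf)(u)+(\lambda^Tk)z+\nabla(\mu^Tg)(u)+(\mu^Tq)w=0,\tag{4.1}$$
$$\mu^T[g(u)+(u^Tw)q]\ge0\ \text{ if }\delta=0,\qquad\lambda^Tk=1\ \text{ if }\delta=1,$$
where $z\in C$, $w\in D$ and $(u,\lambda,\mu)\in\Omega=\mathbb R^n\times(K^+\setminus\{0\})\times Q^+$.

Given lifts $(S,\pi)$ of $C$ and $(S',\pi')$ of $D$, let **(DUD)** be the problem obtained by substituting $z=\pi(v)$ and $w=\pi'(v')$ and imposing the constraints defining $S$ and $S'$. Apart from the cone conditions on $\lambda$ and $\mu$, it has only finitely many $C^1$ constraints. The substitution maps its feasible set onto that of (UD) and preserves the objective. Hence weak and strong duality hold for (DUD) whenever they hold for (UD).

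Converse duality depends on first-order conditions. Write $\Theta$ for the left side of (4.1), and put
$$\mathcal L=\kappa^T[f(u)+(u^Tz)k]+c\,\mu^T[g(u)+(u^Tw)q]+\zeta^T\Theta+\delta\vartheta(\lambda^Tk-1),$$
where $\kappa\in K^+$ and $c=\delta\kappa^Tk+(1-\delta)\vartheta$. For $\delta=0$ we require $\vartheta\ge0$ and complementary slackness. A feasible point of (UD) is a *Fritz John point* if, for some $(\kappa,\zeta,\vartheta)\ne0$,
$$\nabla_{(u,\lambda,\mu)}\mathcal L\in N((u,\lambda,\mu)|\Omega),\qquad\nabla_z\mathcal L\in N(z|C),\qquad\nabla_w\mathcal L\in N(w|D).\tag{4.2}$$
Up to notation, this is condition (4.6) of [16]. In the Fritz John conditions of (DUD), the constraints of the two lifts receive multipliers of their own.

**Theorem 4.1.** *If both lifts are exact, a feasible point of (DUD) is a Fritz John point if and only if its image is a Fritz John point of (UD).*

*Proof.* The conditions in $v$ and $v'$ say that $\nabla_z\mathcal L\in M(v)$ and $\nabla_w\mathcal L\in M'(v')$, where $M'$ refers to the lift of $D$. If $(\kappa,\zeta,\vartheta)=0$, then MFCQ makes all the other multipliers vanish. So $(\kappa,\zeta,\vartheta)\neq0$, and Remark 2.3 gives the equivalence with (4.2). $\square$

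The next proof adapts the computation in [16, Theorem 4.9] to a positive definite Hessian.

**Theorem 4.2** (Converse Duality). *Let both lifts be exact, let $f$ be $K$-convex and $g$ be $Q$-convex, and let $(u,v,v',\lambda,\mu)$ be a Fritz John point of (DUD). Suppose that:*

*(a) $\lambda\in\operatorname{int}K^+$ and $\mu^Tq>0$;*

*(b) $H=\nabla^2(\lambda^Tf+\mu^Tg)(u)$ is positive definite;*

*(c) if $\delta=0$, the rows of $J=\nabla f(u)+k\,\pi(v)^T$ are linearly independent.*

*Then $u$ is feasible for (NVP) and minimizes $\lambda^T[f(x)+s(x|C)k]$ over its feasible set. In particular, $u$ is a minimum (an efficient point) of (NVP).*

*Proof.* By Theorem 4.1, the conditions (4.2) hold. Using (4.1), their $\lambda$- and $u$-components read
$$J\zeta+\delta\vartheta k=0,\qquad J^T(\kappa-c\lambda)+H\zeta=0.$$
Thus $\zeta^TH\zeta=\delta\vartheta\,k^T(\kappa-c\lambda)=0$, so $\zeta=0$ and $\delta\vartheta=0$. If $\delta=1$, it follows that $\kappa\ne0$. If $\delta=0$, then (c) gives $\kappa=\vartheta\lambda$, so both $\kappa$ and $\vartheta$ are nonzero. In either case $\kappa^Tk>0$ and $c>0$.

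The $z$- and $w$-components now give $u^Tz=s(u|C)$ and $u^Tw=s(u|D)$. The $\mu$-component gives
$$-g(u)-s(u|D)q\in Q,\qquad\mu^T[g(u)+s(u|D)q]=0.$$
By (4.1), $u$ minimizes the convex function $\lambda^T[f+s(\cdot|C)k]+\mu^T[g+s(\cdot|D)q]$. The assertion follows. $\square$

Exactness is needed already for the simplest instances. Consider the unconstrained scalar problem

**(P$_b$)** Minimize $\tfrac12\|x-b\|^2+s(x|C)$,

whose dual, written with a lift of $C$, is

**(D$_b$)** Maximize $\tfrac12\|u-b\|^2+u^T\pi(v)$ subject to $u-b+\pi(v)=0$, $h(v)\le0$, $e(v)=0$.

**Theorem 4.3.** *For a compact convex set $C$ with $0\in\operatorname{int}C$, the following are equivalent.*

*(a) $C$ has a lift such that, for every $b\in\mathbb R^n$ and every KKT point $(u,v)$ of (D$_b$), the point $u$ solves (P$_b$).*

*(b) $P_C$ is piecewise polytopal.*

*If $C$ is definable, these conditions hold if and only if all its normal cones are polyhedral.*

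*Proof.* At a feasible point of (D$_b$), the KKT equation in $u$ forces the multiplier of the first constraint to vanish. Hence $(u,v)$ is a KKT point precisely when $v\in S$, $b=u+\pi(v)$ and $u\in M(v)$. For this $b$, the point $u$ solves (P$_b$) precisely when $\pi(v)\in\partial s(u|C)$, that is, when $u\in N(\pi(v)|C)$. So the property in (a) is exactness, and Theorem 3.10 applies. $\square$

## 5. Special cases

**1. Ellipsoids and $L_p$ balls.** A lift with convex $h$ and affine $e,\pi$ is exact, since the KKT conditions are then sufficient for linear objectives. This covers linear images of $L_p$ balls with $1<p<\infty$, and hence the sets in [16, Section 5], as well as their Minkowski sums. By contrast, the epigraph of $s(\cdot|C)$ itself has an exact lift if and only if $C=\partial s(0|C)$ is a polytope. For definable $C$, passing to the dual thus replaces the requirement that $C$ be polyhedral by the requirement that its normal cones be polyhedral.

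**2. Matrix terms.** Let $s(\cdot|C)$ be the nuclear norm on matrices with at least two rows and two columns. Its unit ball has an exposed face that is a disc, namely the positive semidefinite matrices of trace one in the upper left $2\times2$ block. So $C$ has no exact lift. The same holds when $s(\cdot|C)$ is the largest eigenvalue of a symmetric matrix of order at least three. In that case the normal cone at $aa^T\in C$ is $\mathbb RI-\{Z\succeq0:Za=0\}$, which is not polyhedral.

**3. Semi-infinite programs.** Let $T$ be nonempty, compact and definable. Let $F$ be definable, with $F$ and $\nabla_xF$ continuous on $\mathbb R^n\times T$. Suppose that $F(x,\cdot)$ has finitely many maximizers for every $x$. By [15, Theorem 10.31], the function $\varphi(x)=\max_{t\in T}F(x,t)$ is locally Lipschitz and regular, and $\partial\varphi(x)$ is the convex hull of the gradients $\nabla_xF(x,t)$ at the maximizers. Hence $\varphi$ has a representation (3.12).

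If also $0\notin\partial\varphi(x)$ whenever $\varphi(x)=0$, then Theorem 3.8 replaces the system $F(x,t)\le0$, $t\in T$, by finitely many $C^1$ inequalities in $(x,y)$. These satisfy MFCQ and give the same stationary points for every $C^1$ objective. Unlike the reduction in [1], this one is global and allows arbitrarily degenerate maximizers. In exchange, it uses auxiliary variables and gives only $C^1$ data.

**4. Convex constraints do not suffice.** Let $a(t)=(\cos t,\sin t,\cos2t,\sin2t)^T$ and
$$C=\{z\in\mathbb R^4:a(t)^Tz\le1\text{ for all }t\in[0,2\pi)\}.$$
This is a semialgebraic convex body. For $z\in C$, the nonnegative trigonometric polynomial $1-a(t)^Tz$ has at most two distinct zeros. Each normal cone therefore has at most two generators, and $C$ has an exact lift.

However, $C$ has no lift with convex $h$ and affine $e,\pi$. The argument is a simple form of the neighborliness obstruction of [7, 12]. Suppose there were such a lift, and put $S_t=\{v\in S:a(t)^T\pi(v)=1\}$. Any two of these sets meet, as is seen by dividing $(1-\cos(t-t_1))(1-\cos(t-t_2))$ by its mean. No three of them have a common point.

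For each $t$ choose KKT multipliers for maximizing $a(t)^T\pi(v)$ on $S$. Three distinct values of $t$ have inequality multipliers $\alpha(t)$ with the same support $I$. For these $t$ and $i\in I$, the function $h_i$ vanishes on the convex set $S_t$. Its affine tangent $l_i$ at a relative interior point is a minorant vanishing on $S_t$, and is therefore its tangent at every point of $S_t$. Since the three sets meet pairwise, $l_i$ is the same for all three. The KKT equations give
$$a(t)^T\pi(v)-1=\sum_{i\in I}\alpha_i(t)\,l_i(v)\qquad(v\in S),$$
and $l_i\le0$ on $S$. Thus all three sets equal $\{v\in S:l_i(v)=0\text{ for }i\in I\}$, a contradiction.

For an exact lift of a convex set, every KKT point of an objective $x^T\pi(v)$ is globally optimal. This is the property that characterizes Martin's KT-invexity [4]. Generalized convexity therefore gives exact differentiable duals for strictly more support functions than convexity does.

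## 6. Conclusions

Theorems 3.10 and 4.3 decide, for every compact convex set $C$, whether the constraint $z\in C$ in the dual can be given a $C^1$ form that satisfies MFCQ, has bounded auxiliary variables and preserves converse duality at KKT points. For definable sets the only obstruction is a nonpolyhedral normal cone. Theorem 3.9 settles the corresponding question for finite convex functions and for definable locally Lipschitz functions.

These are existence theorems. The lifts we construct need not be definable or twice differentiable, and we make no claim about the cost of evaluating them. For locally Lipschitz functions that are neither convex nor definable, Theorem 3.1 gives necessary conditions and Theorem 3.8 gives sufficient ones, and we leave the gap between them open.
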